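\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\theenumi)}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cO{\mathcal{O}}
\def\NN{\mathcal{NN}}
\def\Ba{\boldsymbol{a}}
\def\Bx{\boldsymbol{x}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}
\title{\Large\bfseries A sharp width-depth threshold for memorization\\ by deep ReLU neural networks at every separation distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with the exact leading constant, how deep a wide ReLU network must be to memorize every set of \(N\) points in the unit ball with separation \(\delta\) and \(C\) possible labels. For width \(W\), let \(L^*\) be the positive root \(L\) of
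\[
[N-W^2L]_+\log_2C+[N/2-W^2L]_+\,[\log_2(\delta^{-1})-L\log_2W]_+=\tfrac12W^2L^2\log_2W .
\]
As \(W,L^*\to\infty\), depth \((1+o(1))L^*\) suffices, uniformly in \(\delta\), \(C\) and the dimension. This improves the bound \(W^2L^2\log W=\cO(N(\log(\delta^{-1})+\log C))\) of Yang and Yang. Conversely, depth \((1-o(1))L^*\) is necessary if \(L^*=W^{o(1)}\), and depth \(\Omega(L^*)\) is necessary if \(W\ge N^{\Omega(1)}\). The formula has a phase transition at \(\delta=W^{-L}\). For binary labels, \(L=W^{o(1)}\) and \(\delta=W^{-\alpha L}\), the capacity is asymptotic to \(\frac12W^2L^2\log_2W\) if \(\alpha<1\), and to \(\frac{2\alpha-1}{\alpha-1}W^2L\) if \(\alpha>1\).
\end{abstract}

\section{Introduction}

The networks used in deep learning can fit even randomly labeled training sets \cite{Zhang}. How large a network must be to do so is a basic question about its expressive power, known as the memorization or interpolation problem. It is closely tied to the VC dimension \cite{BHLM} and to approximation theory, where optimal rates are obtained by storing many discrete values in few weights \cite{Shen,Yang,Nagler}.

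All logarithms in this paper are to base two. We call a dataset \(\{(\Bx_i,y_i)\}_{i=1}^N\subseteq\bR^d\times[C]\) \emph{admissible} if \(\|\Bx_i\|\le1\) for all \(i\) and \(\|\Bx_i-\Bx_j\|\ge\delta\) for all \(i\ne j\). A network \(F\) \emph{memorizes} it if \(F(\Bx_i)=y_i\) for all \(i\). Classical constructions use a number of parameters linear in \(N\) \cite{Baum,Yun}. Separation makes smaller networks possible. For fixed \(d\) and \(C\), Park et al.\ \cite{Park} used \(\cO(N^{2/3}+\log(\delta^{-1}))\) parameters, and Vardi et al.\ \cite{Vardi} used \(\cO(\sqrt{N\log N})\) parameters when \(\delta^{-1}\) is polynomial in \(N\). The closest work to ours is by Yang and Yang \cite{YY}. For fixed \(d\), they constructed memorizing networks of adjustable width \(W\) and depth \(L\) with
\begin{equation}\label{eq:YY}
W^2L^2\log W\lesssim N\bigl(\log(\delta^{-1})+\log C\bigr).
\end{equation}
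They proved that this trade-off has the optimal order when \(\log(\delta^{-1})\), \(\log C\) and \(\log W\) are all comparable to \(\log N\). For other parameters the gap between their upper and lower bounds can be a power of \(N\).

In this work we identify the threshold itself. Define
\begin{equation}\label{eq:Psi}
\Psi(\ell):=[N-W^2\ell]_+\log C+\Bigl[\frac N2-W^2\ell\Bigr]_+\bigl[\log(\delta^{-1})-\ell\log W\bigr]_+ .
\end{equation}
For \(N,C,W\ge2\), this function is continuous, nonincreasing and positive at \(0\). Hence there is a unique \(L^*>0\) with
\begin{equation}\label{eq:Lstar}
\Psi(L^*)=\tfrac12W^2(L^*)^2\log W .
\end{equation}
Our main result, Theorem~\ref{thm:upper}, shows that depth \((1+\eps)L^*\) suffices for every admissible dataset, once the width and depth exceed a constant depending only on \(\eps\).

Equation \eqref{eq:Lstar} can be read as follows. Each of the \(W^2\) weights in layer \(j\) can be decoded during the remaining \(L-j\) layers, at \(\log W\) bits per layer. Summing over \(j\) gives the right side. The left side counts the bits that must be stored. Positions are needed for only every second sample, and \(L\log W\) bits of each position can be discarded. Moreover, each weight still holds one real number after its bits have been read. This number can specify a position and a label at the same time, which is why \(W^2L\) is subtracted in both terms.

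For lower bounds, Sontag \cite{Sontag} showed that \((N-1)/2\) parameters are needed if no separation is assumed. Siegel \cite{Siegel} showed that \(\Omega(N)\) parameters are needed already for exponentially small \(\delta\). Yang and Yang \cite{YY} extended his argument to bounds that depend on \(\delta\) and \(C\), including
\[
W^2L^2\gtrsim\max\Bigl\{\frac{N\log C}{\log N+\log C},\ \min\{N,\log^2(\delta^{-1})\}\Bigr\}.
\]
Their proofs count sign patterns on a grid of about \(\delta^{-1}\) points. We instead compress a dataset to about \(W^2L\) of its samples and count patterns only on those. The resulting Theorem~\ref{thm:lower} shows that the minimal depth is \((1+o(1))L^*\), for all \(\delta\le1/2\) and all \(C\), when \(L^*\to\infty\) and \(L^*=W^{o(1)}\). It also gives the order \(L^*\) when the width is at least a power of \(N\) or is a large constant. For the remaining widths we do not close the gap in general: the bounds can differ by a factor \(\cO(\sqrt{\log(WL)/\log W})\).

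Section~\ref{sec:main} gives the construction, Section~\ref{sec:opt} proves the lower bound, and Section~\ref{sec:con} concludes. We write \([n]=\{1,\dots,n\}\), \([t]_+=\max\{t,0\}\) and \(\{t\}=t-\lfloor t\rfloor\), and \(\one[\cdot]\) denotes an indicator. The notation \(A\lesssim B\) means \(A=\cO(B)\), \(A\asymp B\) means \(A\lesssim B\lesssim A\), and \(A\sim B\) means \(A/B\to1\). We abbreviate
\[
c:=\log C,\qquad \tau:=\log(\delta^{-1}).
\]

\section{Main result}\label{sec:main}

Let \(\sigma(t)=\max\{t,0\}\) act on vectors coordinatewise. As in \cite{YY}, \(\NN(W,L)\) is the set of maps
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the \(A_j\) are affine with arbitrary real coefficients and each of the \(L\) hidden layers has at most \(W\) neurons. These classes increase with \(W\) and \(L\).

\begin{theorem}\label{thm:upper}
For every \(\eps\in(0,1]\) there is \(n_0\in\bN\) with the following property. Let \(N,C\ge2\), \(d\ge1\) and \(W,L\ge n_0\) be integers, and let \(\delta>0\). If
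\[
L\ge(1+\eps)L^*,
\]
then every admissible dataset is memorized by some \(F\in\NN(W,L)\).
\end{theorem}

To compare this with \eqref{eq:YY}, put \(A=\sqrt{2Nc/(W^2\log W)}\) and \(T=\tau/\log W\). Then
\begin{equation}\label{eq:order}
\frac14\min\Bigl\{\frac N{W^2},\max\{A,T\}\Bigr\}\le L^*\le\min\Bigl\{\frac N{W^2},\max\{A,T\}\Bigr\}.
\end{equation}
Indeed, \(\Psi(\ell)\le\frac12W^2\ell^2\log W\) holds at \(\ell=N/W^2\) and at \(\ell=\max\{A,T\}\). Conversely, if \(L^*\le N/(4W^2)\), the first term of \(\Psi\) gives \(L^*\ge\frac{\sqrt3}2A\) and the second gives \(L^*\ge\frac23T\).

It follows that \(W^2(L^*)^2\log W\le N\max\{2c,\tau\}\), which recovers \eqref{eq:YY} without any dependence on \(d\). The gain can be a power of \(N\). For example, let \(C=2\), \(W\sim N^{1/4}\) and \(\tau=N^{1/3}\). Then \eqref{eq:YY} gives depth \(\cO(N^{5/12}/\sqrt{\log N})\). Theorem~\ref{thm:upper} gives depth \((4+o(1))N^{1/3}/\log N\), and Corollary~\ref{cor:depth} shows that the constant \(4\) is optimal.

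\subsection{Constructive proof}

We construct \(F=F_3\circ F_2\circ F_1\). The map \(F_1\) projects the inputs to a line. The network \(F_2\) computes a short key for each sample and, in parallel, a code for the block containing it. The network \(F_3\) recovers the label from the key and the code. This division into three steps follows \cite{Vardi,YY}, and the idea of shrinking the range of the inputs before storing anything is from \cite{Park}. To reach \(L^*\), we must use almost every weight, decode each one for almost all of the remaining layers, and waste almost none of the code.

Every subnetwork only has to be correct on a finite set of inputs, and ``realize'' is meant in this sense. A value \(v\) can then be carried through a layer by one neuron, since \(v=\sigma(v+K)-K\) for large \(K\). Depths add under composition, widths add for networks placed in parallel, and affine maps need no layer. We use the following result from \cite[Lemma 4.2]{Yang}.

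\begin{lemma}\label{lem:pwl}
Let \(W_1,L_1\in\bN\). If \(g:\bR\to\bR\) is continuous and piecewise linear with at most \(6W_1^2L_1\) breakpoints, all in a bounded interval, then some \(f\in\NN(6W_1+2,2L_1)\) equals \(g\) on that interval.
\end{lemma}

Part (2) of the next lemma is the bit extraction technique of \cite{BMM,BHLM}.

\begin{lemma}\label{lem:ops}
On any finite set of inputs, the following maps can be realized.
\begin{enumerate}
\item With one hidden layer of at most four neurons: \(v\mapsto\one[v\ge0]\); \((v,\chi)\mapsto v\chi\) for \(\chi\in\{0,1\}\); and \((v,n)\mapsto v\one[n=0]\) for \(v\ge0\), \(n\in\bZ\).
\item With width \(2^{b+1}\) and depth \(\lceil\lambda/b\rceil\), for any \(b,\lambda\in\bN\): \(v\mapsto(\lfloor v\rfloor,\{v\})\) for \(v\in[0,2^\lambda)\).
\end{enumerate}
\end{lemma}

\begin{proof}
For large \(K\), the maps in (1) are
\begin{gather*}
\sigma(Kv+1)-\sigma(Kv),\qquad \sigma(v-K(1-\chi))-\sigma(-v-K(1-\chi)),\\
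\sigma(v+Kn)-\sigma(Kn)-\sigma(v+K(n-1))+\sigma(K(n-1)).
\end{gather*}
For (2), let \(n=\lceil\lambda/b\rceil\), \(v_n=v\) and
\[
v_j=v_{j+1}-2^{jb}\sum_{i=1}^{2^b-1}\one[v_{j+1}\ge i2^{jb}],\qquad j=n-1,\dots,0.
\]
By induction \(v_j\in[0,2^{jb})\) and \(v-v_j\in\bZ\), so \(v_0=\{v\}\). Each step takes one layer, with \(2(2^b-1)\) neurons for the indicators and two to carry \(v\) and \(v_{j+1}\).
\end{proof}

For the rest of Section~\ref{sec:main} we assume the hypotheses of Theorem~\ref{thm:upper} and set
\begin{gather*}
\ell=\frac L{1+\eps},\qquad P=W^2\ell,\qquad \Lambda=\ell\log W,\qquad E=[\tau-\Lambda]_+,\qquad H=\log(WL),\\
k=\Bigl\lceil\frac{10^4}\eps\Bigr\rceil,\qquad D=\Bigl\lfloor\frac L{k+1300}\Bigr\rfloor,\qquad V=\Bigl\lfloor\Bigl(1-\frac1k\Bigr)W\Bigr\rfloor,\qquad b=\lfloor\log W-\log\log W\rfloor,\\
J=V^2D,\qquad B=\binom k2bD,\qquad m=kbD,\qquad \rho=\bigl\lceil[\tau-m]_++3\log(2N)\bigr\rceil.
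\end{gather*}
There will be at most \(J\) blocks, each with a code of \(k\) real numbers and \(B\) bits. In this section \(o(\cdot)\) refers to \(\min\{W,L\}\to\infty\) with \(k\) fixed, uniformly in \(N,d,C,\delta\). We enlarge \(n_0\) as needed.

Since \(\ell\ge L^*\), we have
\begin{equation}\label{eq:hyp}
[N-P]_+c+[N/2-P]_+E\le P\Lambda/2.
\end{equation}
In particular \(N\le P+P\Lambda/2\le(WL)^3\). The ratios \(kJ/P\) and \((k-1)bD/\Lambda\) tend to limits that are at least \((1+\eps)(1-1302/k)>1+\eps/2\). Therefore
\begin{equation}\label{eq:res}
kJ\ge(1+\eps/2)P,\qquad m\ge(1+\eps/2)\Lambda,\qquad B\ge(1+\eps/2)k\Lambda/2 .
\end{equation}
We also have
\begin{equation}\label{eq:small}
2^b=o(W),\qquad H=o(bD),\qquad H=o(\Lambda),\qquad \rho\le[\tau-m]_++10H .
\end{equation}

\medskip\noindent
\textbf{Step 1: Construction of \(F_1\).} We choose a projection under which the inputs stay separated modulo one.

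\begin{lemma}\label{lem:keys}
There is an affine map \(F_1:\bR^d\to\bR\) such that \(x_i:=F_1(\Bx_i)\in[0,2^m)\) for all \(i\), and the \emph{keys} \(z_i:=2^\rho\{x_i\}\) satisfy \(|z_i-z_j|\ge1\) for all \(i\ne j\).
\end{lemma}

\begin{proof}
Let \(F_1(\Bx)=\Ba\cdot\Bx+2^{m-1}\), where \(\Ba\) has independent centered Gaussian coordinates with standard deviation \(2^m/(4N)\). By Chebyshev's inequality, the probability that some \(x_i\) lies outside \([0,2^m)\) is at most \(N/(4N^2)\le1/4\).

For \(i\ne j\), the density \(\phi\) of \(x_i-x_j\) is unimodal and bounded by \(4N2^{\tau-m}\). Comparing a sum with an integral gives
\[
\sum_{n\in\bZ}\phi(t+n)\le1+\max\phi\le5N2^{[\tau-m]_+}\qquad\text{for all }t.
\]
So \(x_i-x_j\) is within \(2^{-\rho}\) of an integer with probability at most \(2^{1-\rho}\cdot5N2^{[\tau-m]_+}\le5/(4N^2)\). The total probability of failure is at most \(1/4+5/8<1\).
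\end{proof}

We index the samples so that \(x_1<\dots<x_N\).

\medskip\noindent
\textbf{Step 2: Construction of \(F_2\).} Lemma~\ref{lem:pwl} loses a constant factor, so we store the codes in a table that has one entry for almost every weight.

\begin{lemma}\label{lem:table}
For every \(a:[D]\times[V]^2\to[0,1]\), some network in \(\NN(V+26,D+2)\) maps \((q,r,r^2,s,s^2)\) to \(a(q,r,s)\) for all \((q,r,s)\in[D]\times[V]^2\).
\end{lemma}

\begin{proof}
Number the hidden layers \(-1,0,\dots,D\), and carry the five inputs through all of them. For \(0\le t\le D\), let
\[
\chi_t=\one[q=t+1],\qquad p_t=r\one[q=t+1]+s\one[q=t].
\]
Then \(p_t^2=r^2\one[q=t+1]+s^2\one[q=t]\). By Lemma~\ref{lem:ops}(1), twenty neurons in layer \(t-1\) provide \(\chi_t\), \(p_t\) and \(p_t^2\). Since \((i-p_t)^2\) is affine in \((p_t,p_t^2)\), layer \(t\) can contain the neurons
\[
h_{t,i}=\sigma\Bigl(\chi_t+\sum_{j=1}^Va(t,j,i)h_{t-1,j}-(i-p_t)^2\Bigr),\qquad i\in[V],
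\]
where the sum is omitted for \(t=0\). Using \(0\le a\le1\), we find successively that \(h_{t,i}=0\) for \(t<q-1\), that
\[
h_{q-1,i}=\one[i=r],\qquad h_{q,i}=a(q,r,s)\one[i=s],
\]
and that \(h_{t,i}=0\) for \(t>q\). One more neuron per layer keeps a running sum, and the output is \(\sum_{t,i}h_{t,i}-1\).
\end{proof}

\begin{lemma}\label{lem:codes}
Partition \(x_1,\dots,x_N\) into at most \(J\) blocks of consecutive points. Let \(0\le M\le3k^3\), and let \(\lambda_1,\dots,\lambda_M\in\bN\) have sum at most \(B\). Give each block a \emph{code} consisting of \(k\) arbitrary real numbers and \(M\) integers, called \emph{fields}, where the \(\nu\)-th field lies in \([0,2^{\lambda_\nu})\). Then some \(F_2\in\NN(W,(k+1201)D)\) maps each \(x_i\) to \(z_i\) together with the code of its block.
\end{lemma}

\begin{proof}
After one affine rescaling, which is undone at the output, we may assume that the real numbers \(\xi_1,\dots,\xi_k\) of every code lie in \([0,1)\). Concatenate the binary strings of the fields and pad with zeros to length \(B\). Cut the result into \(k\) segments of lengths \(m_j=(k-j)bD\), \(j\in[k]\). Let \(n_j\) be the integer written in segment \(j\), with \(n_k=0\), and put
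\[
a_j=2^{-m_j}(n_j+\xi_j)\in[0,1).
\]

Give the blocks distinct addresses \((q,r,s)\in[D]\times[V]^2\). Each of \(q,r,r^2,s,s^2\) is a piecewise linear function of \(x_i\) with at most \(2J\le2W^2D\) breakpoints. Five copies of Lemma~\ref{lem:pwl}, with \(W_1=\lfloor W/40\rfloor\) and \(L_1=600D\), compute them with depth \(1200D\) and total width at most \(3W/4+10\). We then apply \(k\) tables from Lemma~\ref{lem:table} one after another. The \(j\)-th table returns \(a_j\) at depth \(1200D+j(D+2)\).

We start to decode \(a_j\) at once, in parallel with the later tables. The field boundaries divide segment \(j\) into at most \(M+1\) pieces, whose lengths do not depend on the block. Starting from \(v=a_j\), we remove a piece of length \(\lambda\) by the map \(v\mapsto(\lfloor2^\lambda v\rfloor,\{2^\lambda v\})\). By Lemma~\ref{lem:ops}(2), all pieces and the final remainder \(\xi_j\) are obtained in at most \((k-j)D+M+1\) further layers. Each field is a fixed linear combination of pieces. The whole code is thus available at depth
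\[
1200D+k(D+2)+M+1\le(k+1201)D .
\]
Meanwhile, another copy of Lemma~\ref{lem:ops}(2) computes \(\{x_i\}\), and hence \(z_i\), in the first \(m/b=kD\) layers.

Each layer contains at most \(k+1\) extraction networks and \(\cO_k(1)\) carried values. The width is therefore at most
\[
\max\{3W/4+10,V+26\}+(k+1)2^{b+1}+\cO_k(1)\le W. \qedhere
\]
\end{proof}

\noindent
\textbf{Step 3: Construction of \(F_3\).} The choice of code depends on the number of samples per parameter. The first lemma accounts for the separation term in \eqref{eq:Psi}.

\begin{lemma}\label{lem:few}
Suppose \(N\le k^2P\). There are blocks and codes as in Lemma~\ref{lem:codes}, and a network \(F_3\in\NN(W,2)\), such that \(F_3(F_2(x_i))=y_i\) for all \(i\).
\end{lemma}

\begin{proof}
Let \(s=\lceil N/(2J)\rceil\). Then \(s\le k^3\) by \eqref{eq:res}, and \(2s\le N\) because \(N,J\ge2\). Use blocks of \(2s\) consecutive samples. If the last block is shorter, compute its code from the last \(2s\) samples.

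List the samples of a block as \((z_{(r)},y_{(r)})\), \(r\in[2s]\), in increasing order of their keys. For \(q\in[s]\), define the threshold
\[
t_q=\begin{cases}z_{(2q)}-y_{(2q)}/(C+1),&q\le k,\\ \lfloor z_{(2q)}\rfloor,&q>k.\end{cases}
\]
Since keys differ by at least one, we have, with \(t_0=-\infty\),
\begin{equation}\label{eq:intervals}
z_{(2q-1)}\in[t_{q-1}+1,t_q),\qquad z_{(2q)}\in[t_q,t_q+1).
\end{equation}
So the \(s\) thresholds tell all \(2s\) samples apart. For \(q\le k\), the threshold also gives the label \(y_{(2q)}=(C+1)(z_{(2q)}-t_q)\).

Store the thresholds with \(q\le k\) as real numbers of the code. If \(s<k\), use the other real numbers for as many of the labels \(y_{(2q-1)}\) as possible. There remain \([s-k]_+\) thresholds and \([2s-k]_+\) labels. We store them in at most \(3k^3\) fields, using \(\rho\) bits for a threshold and \(\lceil c\rceil\) bits for a label minus one.

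If \(2s\le k\), no field is needed. Otherwise \(N/(2J)>k/2-1\), and \eqref{eq:res} gives
\[
s\le\Bigl(1+\frac2{k-2}\Bigr)\frac N{2J}\le\frac{kN}{2P}.
\]
By \eqref{eq:res} and \eqref{eq:small} we have \(\rho\le E+10H\). Hence \eqref{eq:hyp} bounds the total length of the fields by
\[
\frac kP\bigl([N-P]_+c+[N/2-P]_+E\bigr)+\cO_k(H)\le\frac{k\Lambda}2+o(\Lambda)\le B .
\]

Given a key \(z\) and a code, the first layer of \(F_3\) computes \(\one[z\ge t_q]\) and \(\one[z\ge t_q+1]\) for all \(q\). The indicators \(\chi_r\) of the \(2s\) disjoint intervals in \eqref{eq:intervals} are affine in these values. For each \(r\), there is a fixed affine function \(v_r\) of \(z\) and the code that equals \(y_{(r)}\) when \(z=z_{(r)}\). The second layer computes \(\sum_rv_r\chi_r\). By Lemma~\ref{lem:ops}(1), the width is \(\cO_k(1)\).
\end{proof}

\begin{lemma}\label{lem:many}
Suppose \(N>k^2P\). There are blocks and codes as in Lemma~\ref{lem:codes}, and a network \(F_3\in\NN(W,11D)\), such that \(F_3(F_2(x_i))=y_i\) for all \(i\).
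\end{lemma}

This lemma is proved in Section~\ref{sec:many}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take \(F_1\) from Lemma~\ref{lem:keys}. Take the blocks, the codes and \(F_3\) from Lemma~\ref{lem:few} or Lemma~\ref{lem:many}, and take \(F_2\) from Lemma~\ref{lem:codes}. Then \(F=F_3\circ F_2\circ F_1\) memorizes the dataset. Its width is at most \(W\) and its depth is at most \((k+1212)D\le L\).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:many}}\label{sec:many}

Here we can spend only slightly more than \(c\) bits per sample, so in general the keys cannot be stored. This is the retrieval problem for data structures \cite{DP}. We use two standard ideas from that area, a seed for each small group of keys (see, for example, \cite{EGV}) and tabulation hashing \cite{CW}. We show that they fit into \(\cO(D)\) layers.

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Since \(N>k^2P\), inequality \eqref{eq:hyp} gives
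\begin{equation}\label{eq:many}
Nc\le\Bigl(1+\frac1k\Bigr)\frac{P\Lambda}2,\qquad c\le\frac\Lambda{k^2}\le\frac{bD}k,\qquad E\le\frac\Lambda{k^2-2}\le\frac{\eps\Lambda}2 .
\end{equation}
Thus \(\tau\le\Lambda+E\le m\), and so \(\rho\le10H\). The integers \(u_i=\lfloor z_i\rfloor\in[0,2^\rho)\) are distinct. Set
\[
t=\lceil kH/c\rceil,\qquad n=\lceil tc\rceil+\rho,\qquad \lambda=n+2\rho,\qquad R=\lfloor bD/\lambda\rfloor,\qquad M=\binom k2 .
\]
From \(kH\le tc\le kH+c\) we obtain
\[
b\le\lambda\le(1+31/k)tc,\qquad \lambda\le c+(k+31)H\le2bD/k .
\]
Use blocks of \(MRt\) consecutive samples, the last possibly shorter. There are at most \(J\) blocks, since \eqref{eq:res} and \eqref{eq:many} give
\[
JMRt\ge\Bigl(1-\frac2k\Bigr)\frac{JBt}\lambda\ge\frac{1-2/k}{1+31/k}\Bigl(1+\frac\eps2\Bigr)^2\frac{P\Lambda}{2c}\ge N .
\]
Sort each block by the integers \(u_i\), and divide it into at most \(MR\) consecutive \emph{groups} of at most \(t\) samples. There are at most \(N\) groups in total.

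\smallskip\noindent
\textbf{(i) A seed for each group.} We construct one network \(G\in\NN(W,4D)\) such that every group \(I\) has an integer \emph{seed} \(w\in[0,2^n)\) with
\begin{equation}\label{eq:seed}
G(u_i,w)=y_i\qquad\text{for all }i\in I.
\end{equation}
If \(t=1\), take \(G(u,w)=w\). Otherwise \(c<kH\), so that \(t\le kH+1\) and \(n=\cO_k(H)\). Let \(h=\lfloor H/4\rfloor\).

Consider \(g(u)=\lfloor2^h\{au\}\rfloor\), where \(a\) is uniform in \([0,1)\). For integers \(u\ne u'\), the number \(a(u-u')\) is uniform modulo one, so \(g(u)=g(u')\) has probability at most \(2^{1-h}\). Thus \(g\) fails to be injective on a given group with probability at most \(t^22^{-h}\le(WL)^{-1/5}\). Take sixteen independent copies of \(g\). Since \(N(WL)^{-16/5}<1\), we can fix \(g_1,\dots,g_{16}\) so that on every group at least one of them is injective.

Let \(w_j\) denote the \(\lceil n/h\rceil=\cO_k(1)\) digits of \(w\) in base \(2^h\). Choose tables \(T_{r,j}:\{0,\dots,4^h-1\}\to\{0,\dots,C-1\}\) with independent uniform entries, and define
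\[
G(u,w)=1+\Bigl(\Bigl(\sum_{r=1}^{16}\sum_jT_{r,j}\bigl(2^hw_j+g_r(u)\bigr)\Bigr)\bmod C\Bigr).
\]
Fix a group \(I\) and an index \(r\) such that \(g_r\) is injective on it. Condition on all tables with a different first index. The vectors \(Y_{j,v}=(T_{r,j}(2^hv+g_r(u_i)))_{i\in I}\), for \(0\le v<2^h\), are independent and uniform in \((\bZ/C\bZ)^I\). Modulo \(C\), the vector \((G(u_i,w))_{i\in I}\) equals \(\sum_jY_{j,w_j}\) plus a nonrandom vector. Two distinct seeds differ in some digit, so these \(2^n\) vectors are uniform and pairwise independent. By Chebyshev's inequality, the probability that no seed satisfies \eqref{eq:seed} is at most \(C^t2^{-n}\le2^{-\rho}<1/N\). Hence one choice of tables works for all groups.

By Lemma~\ref{lem:ops}(2), the values \(g_r(u)\) and \(w_j\) can be computed with width \(\cO_k(2^b)\) and depth \(\cO_k(H/b)\le D\). Each table has \(4^h\le\sqrt{WL}\) entries, so Lemma~\ref{lem:pwl} realizes it with width \(6\lceil\sqrt W\rceil+2\) and depth \(2D\). The sum \(v\) of the table values is at most \(\cO_k(C)\). Therefore \(v\bmod C=v-C\sum_{i\ge1}\one[v\ge iC]\) needs one layer of width \(\cO_k(1)\). Altogether \(G\) has width \(o(W)\) and depth at most \(4D\).

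\smallskip\noindent
\textbf{(ii) Selection of the seed.} Describe each group by a record \((u^-,u^+,w)\) of \(\lambda\) bits, where \(u^-\) and \(u^+\) are its smallest and largest \(u_i\), and \(w\) is its seed. The code of a block has \(M\) fields of \(R\) records each. Unused records and all real numbers are set to zero. The total length is \(MR\lambda\le B\), as required.

The network \(F_3\) first computes \(u=\lfloor z\rfloor\) in \(\lceil\rho/b\rceil\le D\) layers. It then reads the \(M\) fields in parallel. In each field it extracts one record at a time and adds
\[
w\bigl(\one[u\ge u^-]-\one[u\ge u^++1]\bigr)
\]
to a running sum. By Lemma~\ref{lem:ops}, a record takes at most \(\lambda/b+5\le6\lambda/b\) layers. This stage therefore has depth at most \(6D\) and width \(\cO_k(2^b)\). The intervals \([u^-,u^+]\) of the groups in a block are disjoint, so the sum over all fields is the seed of the group containing the sample. Applying \(G\) returns the label. The total depth is at most \(D+6D+4D=11D\).
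\end{proof}

\section{Optimality}\label{sec:opt}

We now show that both terms of \(\Psi\) are necessary. We need two facts about polynomials. The first is a form of Warren's bound \cite[Lemma 17]{BHLM}, and the second follows from Milnor's theorem \cite[Theorem 3]{Milnor}.

\begin{lemma}\label{lem:warren}
Let \(f_1,\dots,f_M\) be polynomials of degree at most \(\Delta\ge1\) in \(p\le M\) variables. Then \((\one[f_i(\theta)\ge0])_{i\in[M]}\) takes at most \(2(2eM\Delta/p)^p\) values as \(\theta\) ranges over \(\bR^p\).
\end{lemma}

\begin{lemma}\label{lem:milnor}
Let \(f_1,\dots,f_M\) be polynomials in \(p\) variables whose degrees sum to at most \(\Delta\). Then the set \(\{f_1\ge0,\dots,f_M\ge0\}\) has at most \((2+\Delta)^p\) connected components.
\end{lemma}

\begin{theorem}\label{thm:lower}
For every \(\eps\in(0,1]\) there is \(n_0\in\bN\) with the following property. Let \(N,C\ge2\), \(d\ge1\) and \(0<\delta\le1/2\) be such that an admissible dataset exists, and let \(W,L\ge n_0\). If every admissible dataset is memorized by a network in \(\NN(W,L)\), then \(\ell=(1+\eps)L\) satisfies
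\begin{equation}\label{eq:lower}
\Psi(\ell)\le\tfrac12W^2\ell^2\min\{\log(WL),2W\}.
\end{equation}
In particular,
\[
L^*\le(1+\eps)\kappa L,\qquad\text{where}\quad\kappa=\sqrt{\frac{\min\{\log(WL),2W\}}{\log W}} .
\]
\end{theorem}

The proof uses the layerwise count of \cite{BHLM} and the close pairs of \cite{Siegel}, labeled as in \cite{YY}. We connect them by a sample compression argument in the spirit of \cite{LW,BL}.

\begin{proof}
Let \(r=\lceil\log N\rceil\), \(q_j=W(r+1)+jW(W+1)\) and \(Q=q_L\). All inputs below lie in a fixed subspace of dimension at most \(r\). On this subspace, the networks in \(\NN(W,L)\) form a family \(f_\theta\), \(\theta\in\bR^p\), with \(p\le Q-1\). The first \(j\) hidden layers involve at most \(q_j\) parameters.

\smallskip\noindent
\textbf{(i) Components of a level set.} Put
\[
K_0=\min\bigl\{(11WL)^{q_1+\dots+q_L},2^{QWL}\bigr\},\qquad K=K_0(5QWL^2)^Q .
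\]
Fix at most \(Q\) inputs \(\Bx_i\) and real numbers \(t_i\). We claim that \(\{\theta:f_\theta(\Bx_i)=t_i\text{ for all }i\}\) has at most \(K\) connected components.

An activation pattern records, for each of these inputs and each hidden neuron, whether the preactivation is nonnegative. Once the pattern of the first \(j-1\) layers is prescribed, the preactivations of layer \(j\) are at most \(QW\) fixed polynomials of degree at most \(j\) in at most \(q_j\) variables. Add dummy variables and polynomials and apply Lemma~\ref{lem:warren}. Since \(Qj\le Lq_j\), the pattern extends to layer \(j\) in at most
\[
2(2eQWj/q_j)^{q_j}\le(11WL)^{q_j}
\]
ways. Together with the trivial bound \(2^{QWL}\), this shows that at most \(K_0\) patterns occur.

For each pattern \(\omega\) that occurs, replace every ReLU by the identity or by zero according to \(\omega\). All preactivations and outputs become polynomials of degree at most \(L+1\). Let \(Z_\omega\) be the set on which the preactivation polynomials have the weak signs prescribed by \(\omega\) and the output polynomials equal the \(t_i\). By induction on the layers, these polynomials equal the true values on \(Z_\omega\). So the level set is the union of the sets \(Z_\omega\). Each is defined by at most \(Q(WL+2)\) weak inequalities, and has at most \((5QWL^2)^Q\) components by Lemma~\ref{lem:milnor}. This proves the claim.

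\smallskip\noindent
\textbf{(ii) Compression to \(p\) samples.} Say that \(f\) \emph{fits} a sample \((\Bx,y)\) if \(|f(\Bx)-y|<1/2\). Consider a random dataset of \(N'\le N\) samples that takes finitely many values, each of which can be memorized. Suppose \(\mu\) has the following property. For every \(I\subseteq[N']\) with \(|I|\le p\), every value of the samples indexed by \(I\), and every \(\theta\), the conditional probability that \(f_\theta\) fits all samples is at most \(\mu\). We claim that
\begin{equation}\label{eq:compress}
1\le(N+1)^p2^pK\mu .
\end{equation}

The map \(\theta\mapsto(|f_\theta(\Bx_i)-y_i|)_{i\in I}\) is locally Lipschitz, so its image has measure zero when \(|I|=p+1\). We can therefore fix \(\gamma_1,\dots,\gamma_{N'}\in(0,1/2)\) such that, for each of the finitely many datasets and each \(\theta\), at most \(p\) indices satisfy \(|f_\theta(\Bx_i)-y_i|=\gamma_i\). Call these indices tight.

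For a given dataset, the set \(Z=\{\theta:|f_\theta(\Bx_i)-y_i|\le\gamma_i\text{ for all }i\}\) is closed and nonempty. Choose \(\theta_0\in Z\) with the largest number of tight indices, and let \(I\) be the set of those indices. Let \(\Gamma\) be the component containing \(\theta_0\) of
\begin{equation}\label{eq:level}
\{\theta:f_\theta(\Bx_i)=y_i\pm\gamma_i\text{ for all }i\in I\},
\end{equation}
where the signs are those attained at \(\theta_0\). By maximality, no index outside \(I\) is tight at any point of \(\Gamma\cap Z\). Hence \(\Gamma\cap Z\) is both open and closed in \(\Gamma\), and so \(\Gamma\subseteq Z\).

For each \(I\) with \(|I|\le p\) and each value of the samples indexed by \(I\), form a list containing one point from every component of \eqref{eq:level}, for every choice of signs. By (i), the list has at most \(2^pK\) entries, and it does not depend on the other samples. We have just shown that every dataset is fitted by an entry of one of its lists. There are at most \((N+1)^p\) sets \(I\), so a union bound gives \eqref{eq:compress}.

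\smallskip\noindent
\textbf{(iii) Two random datasets.} Let
\[
R=(W+1)^L,\qquad E'=[\tau-\log(18NR)]_+,\qquad \Psi'=[N-Q]_+c+[N/2-Q]_+E' .
\]
We give a random dataset for which one can take \(\mu=3^p2^{-\Psi'}\).

Suppose first that \(E'=0\). Fix \(N\) admissible inputs in a subspace of dimension at most \(r\). If \(d\le r\), they exist by assumption. If \(d>r\), they exist because a volume comparison shows that a maximal \(\delta\)-separated subset of the unit ball of \(\bR^r\) has at least \(\delta^{-r}\ge N\) points. With independent uniform labels, the conditional probability in (ii) is at most \(C^{-(N-|I|)}\le2^{-\Psi'}\).

Now suppose that \(E'>0\), and work on a coordinate axis. Let \(n=\lfloor N/2\rfloor\) and \(S=\lfloor1/(N\delta)\rfloor\). Then \(S\ge1/(2N\delta)\), so \(9R/S\le2^{-E'}\). Divide the \(nS\) \emph{slots}
\[
(2j\delta,(2j+1)\delta),\qquad 0\le j<nS,
\]
into \(n\) families of \(S\) slots, and choose one slot uniformly from each family. Give its left endpoint a uniform label in \([\lfloor C/2\rfloor]\), and its right endpoint a uniform label in the rest of \([C]\). All choices are independent, and both label sets have at least \(C/3\) elements. These \(N'=2n\) samples lie in \([0,1]\) and are \(\delta\)-separated. They can be memorized, since for odd \(N\) we may add a sample at \(-1\) to obtain an admissible dataset.

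Fix \(f=f_\theta\). Each layer divides each linear piece into at most \(W+1\) pieces, so \(f\) has at most \(R\) pieces. If \(f\) fits both endpoints of a slot, it takes the value \(\lfloor C/2\rfloor+1/2\) inside that slot on a closed piece of positive slope. Each such piece takes this value at most once, so this is possible for at most \(R\) slots.

Condition on the samples indexed by \(I\). The pairs remain independent. A pair with exactly one index in \(I\) is fitted with probability at most \(3/C\). A pair with no index in \(I\) is fitted with probability at most \((R/S)(3/C)^2\le2^{-E'}C^{-2}\), and there are at least \([n-p]_+\) such pairs. The conditional probability that \(f\) fits all samples is therefore at most
\[
3^pC^{-(2n-|I|)}2^{-[n-p]_+E'}\le3^p2^{-\Psi'},
\]
where we used \(2n\ge N-1\) and \(|I|\le p\le Q-1\).

\smallskip\noindent
\textbf{(iv) Derivation of the bound.} By \eqref{eq:compress} and \(6(N+1)\le9N\),
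\begin{equation}\label{eq:explicit}
\Psi'\le\log K_0+Q\log(45NQWL^2).
\end{equation}
Since \(\Psi'\ge N-Q\) and \(Q\le3W^2L\log N\), this gives \(N\lesssim(WL)^3\log^2N\). Hence \(\log N=\cO(\log(WL))\). As \(\min\{W,L\}\to\infty\), it follows uniformly in the other parameters that
\[
Q\sim W^2L,\qquad \sum_{j=1}^Lq_j\sim\tfrac12W^2L^2,\qquad \log(18NR)\sim L\log W .
\]
Thus \(\Psi(\ell)\le\Psi'\) for large \(n_0\). The last term of \eqref{eq:explicit} is \(\cO(W^2L\log(WL))=o(W^2L^2\log W)\). So the right side of \eqref{eq:explicit} is \((\frac12+o(1))W^2L^2\min\{\log(WL),2W\}\), which proves \eqref{eq:lower}. Finally \(\kappa\ge1\), so \(\Psi(\kappa\ell)\le\Psi(\ell)\le\frac12W^2(\kappa\ell)^2\log W\). This means that \(L^*\le\kappa\ell\).
\end{proof}

Let \(L_{\min}\) be the least \(L\) such that every admissible dataset is memorized by a network in \(\NN(W,L)\).

\begin{corollary}\label{cor:depth}
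Consider a sequence of parameters \((N,d,C,\delta,W)\) such that \(\delta\le1/2\), admissible datasets exist, and \(L^*\to\infty\).
\begin{enumerate}
\item If \(\log L^*=o(\log W)\), in particular if \(W\ge N^{1/2-o(1)}\), then \(L_{\min}\sim L^*\).
\item If \(W\to\infty\) at any rate, \(\sqrt{Nc\log W}/W=o(\tau)\) and \(\tau=o(N/(W^2\log N))\), then \(L_{\min}\sim L^*\sim\tau/\log W\).
\item If \(W\ge N^a\) for a fixed \(a>0\), or if \(W\) is a sufficiently large constant, then \(L_{\min}\asymp L^*\).
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that \(L^*\le N/W^2\). Fix \(\eps\in(0,1]\), with \(\eps=1\) in (3). Theorem~\ref{thm:upper} eventually gives \(L_{\min}\le\lceil(1+\eps)L^*\rceil\). Apply Theorem~\ref{thm:lower} with \(L=\max\{L_{\min},n_0\}=\cO(L^*)\). In (1) we have \(\kappa\to1\), and in (3) \(\kappa\) is bounded. This proves both parts.

In (2), \eqref{eq:order} gives \(L^*\le\tau/\log W\). Hence \(W^2L=o(N/\log N)\), and \eqref{eq:lower} yields
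\[
(1-o(1))\frac N2[\tau-\ell\log W]_+\le\tfrac12W^2\ell^2\log N=o(N\ell\log W).
\]
So \(\tau/\log W\le(1+\eps+o(1))L\), and we let \(\eps\to0\).
\end{proof}

The two theorems also determine the capacity of a given architecture. Let \(W,L\to\infty\) with \(\log L=o(\log W)\), let \(\delta\le1/2\), and suppose that
\[
\frac{\log(\delta^{-1})}{L\log W}\to\alpha\in[0,\infty),\qquad \frac{\log C}{L\log W}\to\beta\in[0,\infty).
\]
Call \(N_0\) a threshold if, for every fixed \(\eta>0\), the following eventually holds. For \(N\le(1-\eta)N_0\), every admissible dataset can be memorized. For \(N\ge(1+\eta)N_0\), some admissible dataset cannot be memorized, provided that one exists.

Put \(\nu=N/(W^2L)\) and divide \(\Psi(L)=\frac12W^2L^2\log W\) by \(W^2L^2\log W\). In the limit we obtain
\[
[\nu-1]_+\beta+[\nu/2-1]_+[\alpha-1]_+=\tfrac12 .
\]
If \(\beta>0\) or \(\alpha>1\), the left side is continuous, unbounded, and strictly increasing in \(\nu\) where it is positive. Letting \(\eps\to0\) in Theorems~\ref{thm:upper} and~\ref{thm:lower} shows that the root gives a threshold. If \(\alpha<1\) and \(\beta=0\), the second term of \(\Psi(\ell)\) vanishes for \(\ell/L\) near one, and the threshold is \(W^2L^2\log W/(2\log C)\). Table~\ref{tab} lists the results. It omits only the transition point \((\alpha,\beta)=(1,0)\), where Corollary~\ref{cor:depth}(1) still determines the minimal depth.

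\begin{table}[htbp]
\centering
\caption{Sharp memorization thresholds for \(W,L\to\infty\) with \(L=W^{o(1)}\).}\label{tab}
\smallskip
\begin{tabular}{lc}
\toprule
Parameter regime & Threshold \(N_0\)\\
\midrule
\(\alpha<1\), \(\beta=0\) & \(\dfrac{W^2L^2\log W}{2\log C}\)\\ \addlinespace
\(\alpha\le1\), \(0<\beta<\frac12\); or any \(\alpha\), \(\beta\ge\frac12\) & \(\Bigl(1+\dfrac1{2\beta}\Bigr)W^2L\)\\ \addlinespace
\(\alpha>1\), \(0\le\beta<\frac12\) & \(\Bigl(1+\dfrac\alpha{\alpha-1+2\beta}\Bigr)W^2L\)\\
\bottomrule
\end{tabular}
\end{table}

As \(\alpha\to\infty\), the last row tends to \(2W^2L\). In fact the second term of \(\Psi(\ell)\) vanishes for every \(\delta\) when \(N\le2W^2\ell\). So for fixed \(C\) and \(W,L\to\infty\) at any rates, Theorem~\ref{thm:upper} memorizes any \((2-o(1))W^2L\) distinct points. In fixed dimension, fully connected ReLU networks therefore attain Sontag's bound \cite{Sontag} of two points per parameter asymptotically.

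\section{Conclusion}\label{sec:con}

We have shown that depth \((1+o(1))L^*\) suffices to memorize separated data for all growing widths and depths, and that it is necessary when \(L^*=W^{o(1)}\). In that range, separation has no first-order effect on the capacity until \(\delta\) falls to \(W^{-(1-o(1))L}\). If \(C\ge W^{L/2}\), it has no first-order effect at all.

Two questions remain. The first is whether the factor \(\kappa\) in Theorem~\ref{thm:lower} can be removed, which would make the construction optimal for all growing widths. The same factor separates the known bounds on the VC dimension of very deep networks \cite{BHLM}, and the corresponding question in approximation theory is open \cite{Nagler}. The second concerns precision. Our construction uses real weights of unbounded magnitude and precision, and we do not know how the separation term in \eqref{eq:Psi} changes when these are limited.

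\end{document}
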